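# THE COST OF EQUAL KURTOSES: LOWER BOUNDS ON THE NUMBER OF CENTROIDS IN BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Closed-form separators compress the cumulants of a whitened mixture into a few linear combinations, called centroids. We ask how far this compression can go for noiseless mixtures of $r$ sources, at any even order $\beta\ge4$. Call a statistic lossless if it determines the cumulant tensor of the mixture. For real mixtures with distinct source cumulants, $r(r+1)/2$ real centroids are lossless. We prove that once the source cumulants range over a neighbourhood of a common non-zero value, every continuous lossless statistic, linear or not, has at least $r^2$ components. This bound is attained on small neighbourhoods, and $r^2+r$ centroids suffice for all sources. For complex mixtures, retaining all fourth-order cumulants takes $2r^2+O(r)$ real numbers. With only the alternating conjugation pattern of the bicomplex theory, and with zero source cumulants allowed, the number lies between $\frac54r^2-O(r)$ and $2r^2$, against $r^2$ parameters. Below the real and the alternating bounds, almost every choice of centroid weights confuses two inequivalent mixing matrices.

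## 1. INTRODUCTION

Consider $r\ge2$ independent, zero-mean, unit-variance sources $x$, observed without noise. After pre-whitening, the sensor output is

$$z=Qx, \tag{1}$$

where $Q=[q_1,\dots,q_r]$ is orthogonal in the real case and unitary in the complex case. Fix an even order $\beta=2p\ge4$ and conjugate every second argument of the cumulants, as in [1]. The cumulant tensor of $z$ is then

$$C(Q,\kappa)=\sum_{i=1}^r\kappa_iP_i^{\otimes p},\qquad P_i=q_iq_i^H, \tag{2}$$

where $\kappa_i\in\mathbb R$ is the $\beta$th-order cumulant of source $i$.

For $r=2$, Zarzoso and Nandi [1] estimate $Q$ from a few centroids, which are linear combinations of the entries of (2). In the real fourth-order case, their AEML centroid $\xi_2$ and the kurtosis sum $\gamma$ are equivalent to the partial trace

$$M=\sum_i\kappa_iP_i \tag{3}$$

of (2). This is Cardoso's FOBI matrix [2]. It identifies the mixture for any $r$ if the $\kappa_i$ are distinct, and it has exactly as many real components as the model has parameters. It fails when two kurtoses coincide. The weighted estimator of [1] repairs this failure by means of one more centroid. For $r>2$, the pairwise scheme [3] returns to the data after every rotation, while JADE [4] keeps the whole tensor. It is natural to ask whether a few additional centroids, computed once, could do the same job.

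Sheehan and Davies [5] proved that $O(r^2)$ random linear combinations of the real fourth-order cumulants suffice, and they report successful recovery with $2r(r+1)$ of them. The only published lower bound known to us is the parameter count $r(r+1)/2$. We show that the correct count is $r^2+O(r)$, and exactly $r^2$ for sources with nearly equal cumulants (Section 2). Complex mixtures are treated in Section 3. Section 4 considers centroids that are required to identify only the mixing matrix. None of the lower bounds assumes stability or equivariance.

The methods have several precedents. Topological obstructions bound the number of measurements in quantum tomography [6, 7], and odd-degree arguments do so in phase retrieval [8]. Odd maps on sphere bundles are a classical tool of immersion theory [9], and the use of K-theoretic integrality goes back to Atiyah and Hirzebruch [10]. The manifolds of unordered frames used below are studied in [11]. Our contribution lies in the families of mixtures to which these tools are applied and in the evaluation of the obstructions.

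The following terms are used throughout. The projectors $P_i$ are the source *directions*, and the unordered set $\{P_1,\dots,P_r\}$ is the *frame*. For a class $\mathcal K\subset\mathbb R^r$, let $X(\mathcal K)$ be the set of tensors (2) with $Q$ arbitrary and $\kappa\in\mathcal K$, and put $X=X(\mathbb R^r)$. A *statistic of size $m$* is a continuous map $\Phi:X(\mathcal K)\to\mathbb R^m$. It is *lossless on $\mathcal K$* if it is injective. A *centroid set* is a real-linear statistic $L$. Sizes count real components, so a complex centroid counts as two and a bicomplex one as four. "Almost every" refers to Lebesgue measure on the weights of $L$. We write $j=\sqrt{-1}$ and $\mathbf 1=(1,\dots,1)$. The spaces of real skew-symmetric and of skew-Hermitian matrices are $\mathfrak{so}(r)$ and $\mathfrak u(r)$.

## 2. BOUNDS IN REAL MIXTURES

### 2.1. Tools

The lemmas of this subsection serve for both real and complex mixtures. Part (a) of the first is the usual uniqueness property of (2).

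**Lemma 1.** *(a) The tensor (2) determines the set of pairs $(\kappa_i,P_i)$ with $\kappa_i\ne0$.*

*(b) Let $\Omega\in\mathfrak u(r)$ have operator norm at most $1/4$, and let $P,P'$ belong to one frame. If $e^{\Omega}Pe^{-\Omega}=e^{-\Omega}P'e^{\Omega}$, then $P=P'$ and $\Omega$ commutes with $P$.*

*Proof.* (a) Contracting $p-1$ factors of (2) with $vv^H$ gives $\sum_i\kappa_i|v^Hq_i|^{2p-2}P_i$. For almost every $v$, the coefficients with $\kappa_i\neq0$ are non-zero and distinct. Given two decompositions, choose such a $v$ for both. The spectral theorem shows that their directions agree. Their cumulants then agree because the $P_i^{\otimes p}$ are orthonormal.

(b) The matrix $e^{2\Omega}$ maps the range of $P$ to that of $P'$, and $\|e^{2\Omega}-I\|\le1/2$. These ranges therefore cannot be orthogonal, so $P=P'$. Thus $P$ commutes with $e^{2\Omega}$, and hence with its logarithm $2\Omega$. ∎

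Upper bounds come from a standard dimension count. For the properties of semialgebraic sets, see [12].

**Lemma 2.** *If $\Sigma$ is a semialgebraic cone of dimension at most $m$, then almost every centroid set of size $m$ vanishes at no non-zero point of $\Sigma$.*

*Proof.* Let $d$ be the dimension of the space of weights. The set of pairs $(L,v)$ with $v\in\Sigma$, $\|v\|=1$ and $Lv=0$ has dimension at most $(m-1)+(d-m)<d$. Its projection to the space of weights is a null set. ∎

For lower bounds, let $W$ be a smooth real vector bundle over a closed manifold $B$. Let $S(W)$ be its bundle of spheres, of a radius that we may take as small as we wish. A *test family* is a continuous map $\Gamma$ from $S(W)$ into the model such that $\Gamma(w)\ne\Gamma(-w)$ for every $w$. If $\Phi$ is lossless, then

$$g(w)=\Phi(\Gamma(w))-\Phi(\Gamma(-w)) \tag{4}$$

is a continuous odd map $S(W)\to\mathbb R^m$ without zeros.

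**Lemma 3.** *Let the total space of $W$ have dimension $N$. Suppose that a smooth map $A:W\to\mathbb R^N$ is linear and injective on each fibre, and that almost every point of $\mathbb R^N$ has exactly one preimage. Then a continuous odd map $S(W)\to\mathbb R^m\setminus\{0\}$ exists only if $m\ge N$. The same holds after pulling $W$ back to the flag bundle of any real vector bundle over $B$.*

*Proof.* Let $u$ be the first Stiefel–Whitney class of the tautological line bundle on the projective bundle $\mathbb P(W)$. The map $A$ induces a map $\mathbb P(W)\to\mathbb{RP}^{N-1}$ between closed manifolds of equal dimension. By Sard's theorem its degree modulo 2 is one. It pulls the generator of $H^1(\mathbb{RP}^{N-1};\mathbb Z/2)$ back to $u$, so $u^{N-1}\ne0$.

An odd map without zeros induces a map $\mathbb P(W)\to\mathbb{RP}^{m-1}$ that also pulls the generator back to $u$. Hence $u^m=0$, and $m\ge N$. The last assertion follows because pull-back to a flag bundle is injective in mod 2 cohomology (the splitting principle). ∎

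### 2.2. Sources with Nearly Equal Cumulants

For $0<\varepsilon<1$, let $\mathcal K_\varepsilon$ consist of the vectors $\kappa$ for which some $c\ne0$ satisfies $|\kappa_i-c|\le\varepsilon|c|$ for all $i$.

**Theorem 4.** *Consider real mixtures at an even order $\beta\ge4$.*

*(a) If $\mathcal K$ contains a neighbourhood of $c\mathbf 1$ for some $c\neq0$, then every statistic that is lossless on $\mathcal K$ has size at least $r^2$.*

*(b) Almost every centroid set of size $r^2$ is lossless on $\mathcal K_\varepsilon$ for some $\varepsilon>0$.*

*(c) Almost every centroid set of size $r^2+r$ is lossless on $\mathbb R^r$.*

*Proof.* (a) Let $B$ be the manifold of real frames, that is, the quotient of $O(r)$ by the signed permutations. Over a frame $\{P_i\}$, take the fibre

$$W_{\{P_i\}}=\operatorname{span}\{P_1,\dots,P_r\}\oplus\mathfrak{so}(r).$$

The total space has dimension $\binom r2+r+\binom r2=r^2$. Define

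$$A(Y,\Omega)=Y+\Omega\in\mathbb R^{r\times r}. \tag{5}$$

This map is injective on fibres. A matrix whose symmetric part has distinct eigenvalues has exactly one preimage, because that symmetric part has exactly one *unordered* eigenframe. So Lemma 3 applies with $N=r^2$.

For $Y=\sum_iy_iP_i$, put

$$\Gamma(Y,\Omega)=\sum_i(c+y_i)\,\bigl(e^{\Omega}P_ie^{-\Omega}\bigr)^{\otimes p}. \tag{6}$$

This does not depend on the ordering of the frame. On small spheres it lies in $X(\mathcal K)$ and has non-zero coefficients. Suppose that $\Gamma(Y,\Omega)=\Gamma(-Y,-\Omega)$. By Lemma 1, $\Omega$ commutes with every $P_i$. A real skew-symmetric matrix that is diagonal in a real orthonormal basis is zero, so $\Omega=0$. Then $c+y_i=c-y_i$, so $Y=0$ as well. Hence (6) is a test family, and (4) gives $m\ge r^2$.

(b) The map $(Q,\kappa)\mapsto C(Q,\kappa)$ is an immersion at every point $(Q,\mathbf 1)$. Indeed, at $Q=I$ its derivative along $(\Omega,y)$ has entry $y_i$ at index $(i,\dots,i)$ and entry $\Omega_{li}$ at index $(i,\dots,i,l)$, for $l\ne i$.

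The union over $Q$ of the images of these derivatives is a cone of dimension at most $r^2$. The differences $cC(Q,\mathbf 1)-c'C(Q',\mathbf 1)$ form a cone of dimension at most $r(r-1)+2\le r^2$. By Lemma 2, almost every $L$ of size $r^2$ has no non-trivial zero in either cone. Fix such an $L$. Then $L\circ C$ is an immersion at each $(Q,\mathbf 1)$, and so is injective near that point.

Suppose that for every $n\geq2$ there are distinct tensors $C(Q_n,\kappa_n)$ and $C(Q_n',\kappa_n')$ with the same image under $L$, where $\kappa_n,\kappa'_n\in\mathcal K_{1/n}$. Exchange them if necessary, rescale both by one factor and pass to a subsequence. We may then assume that

$$(Q_n,\kappa_n)\to(Q,\mathbf 1),\qquad (Q_n',\kappa_n')\to(Q',c'\mathbf 1),\qquad |c'|\le1.$$

The choice of $L$ gives $C(Q,\mathbf 1)=c'C(Q',\mathbf 1)$. By Lemma 1, $c'=1$ and the two frames agree. After a signed permutation of the primed sources, both sequences tend to $(Q,\mathbf 1)$. This contradicts local injectivity.

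(c) The cone $X-X$ has dimension at most $r(r+1)$. Apply Lemma 2. ∎

### 2.3. A Limited Number of Ties

Let $\mathcal T_k$ be the class of vectors $\kappa$ with non-zero entries in which at most $k$ sources share their cumulant with another source. The next result shows that the excess over the parameter count is of order $kr$ as $r\to\infty$, uniformly in $2\le k\le r$.

**Proposition 5.** *Consider real mixtures at an even order $\beta\ge4$. Let $2\le k\le r$, $h=\lfloor k/2\rfloor$ and $D=r(r+1)/2$. Every statistic that is lossless on $\mathcal T_k$ has size at least*

$$D+h(r-h-2)+1. \tag{7}$$

*Some centroid set of size $D+kr$ is lossless on $\mathcal T_k$.*

*Proof.* Split $\mathbb R^r=\mathbb R^h\oplus\mathbb R^{r-h}$. Take orthonormal vectors $a_1,\dots,a_h$ in the first summand and $b_1,\dots,b_h$ in the second. Let $B$ be the manifold of such systems, modulo the sign of each vector and permutations of the pairs $(a_i,b_i)$. It has dimension $h(r-h)-h$. Take the fibre

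$$\operatorname{span}\{a_ib_i^T\}\oplus\mathfrak{so}(r)\oplus\mathbb R^{r-2h+1},$$

and let $A$ be its inclusion into $\mathbb R^{h\times(r-h)}\oplus\mathfrak{so}(r)\oplus\mathbb R^{r-2h+1}$. Almost every matrix has distinct positive singular values. By existence and uniqueness of its singular value decomposition, Lemma 3 applies with $N$ equal to (7).

Pull back to the bundle of ordered orthogonal lines $\ell_1,\dots,\ell_{r-2h}$ in the orthogonal complement of all the $a_i,b_i$. Fix $c\neq0$. To the vector $(\sum_iy_ia_ib_i^T,\Omega,v_0,\dots,v_{r-2h})$, assign the mixture whose sources lie

- along $e^\Omega(a_i\pm b_i)$, with cumulants $c(1+v_0\pm y_i)$;
- along $e^\Omega\ell_l$, with cumulants $c(1+l+v_l)$.

Changing the sign of $a_i$ or $b_i$ changes that of $y_i$ and exchanges the two corresponding sources, so the tensor is well defined. On small spheres it lies in $X(\mathcal T_k)$. As in Theorem 4(a), Lemma 1 shows that this is a test family. This proves (7).

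For the upper bound, start with the $D$ entries of (3). Two tensors in $X(\mathcal T_k)$ with the same matrix (3) differ by

$$\sum_{i\le k'}\kappa_i\bigl(P_i^{\otimes p}-P_i'^{\otimes p}\bigr),$$

where $k'\le k$ and the $P_i$, $P_i'$ are two frames of one $k'$-dimensional subspace. For each $k'$, these differences form a cone of dimension at most $k'(r-k')+k'(k'-1)+k'\le kr$. Lemma 2 supplies the remaining centroids. ∎

## 3. BOUNDS IN COMPLEX MIXTURES

The family (6) does not give a doubling for complex mixtures. Relative to a complex frame, every $\Omega\in\mathfrak u(r)$ splits as

$$\Omega=j\sum_iy_iP_i+\Omega_0,\qquad y_i\in\mathbb R,\quad P_i\Omega_0P_i=0. \tag{8}$$

Only $\Omega_0$ is needed to move the frame. The cumulant perturbations $y$ and the rotations $\Omega_0$ together form the trivial bundle $\mathfrak u(r)$, which yields just the parameter count $r^2$. We give two ways of going further.

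### 3.1. All Conjugation Patterns

Besides $\kappa_i$, a complex source has the fourth-order cumulants

$$\nu_i=\mathrm{Cum}[x_i,x_i,x_i,x_i^*],\qquad \rho_i=\mathrm{Cum}[x_i,x_i,x_i,x_i].$$

The fourth-order cumulants of $z$ are given by the triple

$$\sum_i\kappa_iP_i^{\otimes2},\qquad \sum_i\nu_i\,(q_iq_i^T)\otimes P_i,\qquad \sum_i\rho_i\,q_i^{\otimes4}. \tag{9}$$

In this subsection, statistics are functions of this triple, and lossless means injective on triples.

**Theorem 6.** *Let each $(\kappa_i,\nu_i,\rho_i)$ range over a neighbourhood of $(c,0,0)$, with $c\ne0$. Then every lossless statistic of (9) has size at least $2r^2+r$. Almost every centroid set of size $2r^2+8r$ is lossless for all source cumulants.*

*Proof.* Let $B$ be the manifold of complex frames, of dimension $r^2-r$. Take the fibre $\operatorname{span}_{\mathbb C}\{q_iq_i^T\}\oplus\mathfrak u(r)$. Let $A$ be its inclusion into the direct sum of the complex symmetric matrices and $\mathfrak u(r)$. Both the total space and the target have real dimension $2r^2+r$.

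By Takagi's factorization [13, Sec. 4.4], every complex symmetric matrix has the form $Y=\sum_i\nu_iq_iq_i^T$ with orthonormal $q_i$. Since $YY^H=\sum_i|\nu_i|^2P_i$, the frame is unique when the singular values are distinct. Hence Lemma 3 applies.

Given $(Y,\Omega)$, split $\Omega$ as in (8). Assign the triple (9) with columns $e^{\Omega_0}q_i$ and source cumulants $(c+y_i,\nu_i,0)$. It does not depend on the order or the phases of the $q_i$.

Suppose that two small opposite vectors give the same triple. Lemma 1, applied to the first tensor, gives $\Omega_0=0$ and $y=0$. The second tensor then gives $\nu=0$. So we have a test family, and the lower bound follows.

The set of all triples has dimension at most $r^2+4r$. Lemma 2, applied to its difference set, gives the upper bound. ∎

### 3.2. The Alternating Pattern

The bicomplex centroids of [1] use only the tensor (2). We now show that this tensor, too, needs a constant factor more than its parameter count.

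**Theorem 7.** *Consider complex mixtures at an even order $\beta\ge4$, with $r\ge3$, and put $k=2\lfloor(r+1)/4\rfloor$. Suppose that $\mathcal K\supset c\,[0,2]^r$ for some $c\ne0$, so that zero cumulants are allowed. Then every statistic of (2) that is lossless on $\mathcal K$ has size*

$$m\ \ge\ r^2+k(k-3)\ \ge\ \tfrac54r^2-\tfrac52r. \tag{10}$$

*Almost every centroid set of size $2r^2$ is lossless on $\mathbb R^r$.*

The upper bound is Lemma 2 applied to $X-X$. The second inequality in (10) follows from $k\ge(r-2)/2$ when $r\ge5$, and is checked directly for $r=3,4$. The first inequality is proved in three steps. They use only that $k\ge2$ is even and $r\ge2k-1$.

#### 3.2.1. A test family with weak tied pairs

Let $B$ be the manifold of *ordered* orthogonal lines $(\ell_1,\dots,\ell_r)$ in $\mathbb C^r$, and let $P_l$ project onto $\ell_l$. With $h=\lfloor(r-k)/2\rfloor$, define the complex vector bundle

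$$W=\bigoplus_{i<l,\ l>k}\operatorname{Hom}(\ell_l,\ell_i)\ \oplus\ \bigoplus_{i=1}^{k/2}\operatorname{Hom}(\ell_{2i},\ell_{2i-1})^{\otimes2}\ \oplus\ \mathbb C^h. \tag{11}$$

Write its vectors as $w=(\omega,u,y)$. Regard $\omega$ as a matrix and put $\Omega=\omega-\omega^H$. Regard $y$ as a real vector $(y_{k+1},\dots,y_r)$, padded with one zero if necessary.

If $u_i\ne0$, write $u_i=|u_i|\,f\otimes f$. Here $f:\ell_{2i}\to\ell_{2i-1}$ is an isometry, determined up to sign. For a unit vector $q\in\ell_{2i}$, the vectors $q\pm f(q)$ are orthogonal. Let $P_{i,\pm}$ be the projectors onto them. This unordered pair depends only on $u_i$. Replacing $u_i$ by $-u_i$ replaces $f$ by $jf$, and so gives a different pair in the same plane.

Let $\Gamma(w)$ be the tensor obtained from

$$c\sum_{l>k}(1+y_l)P_l^{\otimes p}+c\sum_{i=1}^{k/2}|u_i|\,\bigl(P_{i,+}^{\otimes p}+P_{i,-}^{\otimes p}\bigr) \tag{12}$$

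by rotating every direction with $e^\Omega$. A term with $u_i=0$ is taken to be zero, which makes $\Gamma$ continuous. On small spheres, $\Gamma$ takes its values in $X(\mathcal K)$.

Suppose that $\Gamma(w)=\Gamma(-w)$ for a small $w$. The coefficients in the first sum are close to $c$ and those in the second are close to zero, so Lemma 1(a) matches the two sums separately. By Lemma 1(b), $\Omega$ commutes with $P_l$ for all $l>k$. This gives $\omega=0$, and then $y=0$. The second sums can now agree only if every $u_i=0$. Hence $\Gamma$ is a test family.

With $n=\lceil m/2\rceil$, equation (4) gives an odd map from $S(W)$ to the unit sphere $S(\mathbb C^n)$.

#### 3.2.2. An integrality constraint

We use three standard facts from complex K-theory [14, 15]. Let $G=\{\pm1\}$ act trivially on a compact space $B$, and let $\sigma$ be its sign representation.

1. $K_G(B)=K(B)[\sigma]/(\sigma^2-1)$.
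2. For a complex $G$-bundle $V$ over $B$, the kernel of $K_G(B)\to K_G(S(V))$ is the ideal generated by $\sum_i(-1)^i[\Lambda^iV]$. This follows from the Thom isomorphism.
3. For our flag manifold $B$, put $t_i=[\ell_i]$ and $s_i=t_i-1$. Then $K(B)$ is the torsion-free ring $R=\mathbb Z[s_1,\dots,s_r]/J$, where $J$ is generated by the symmetric polynomials without constant term.

By fact 2 over a point, $(1-\sigma)^n$ vanishes on $S(\mathbb C^n)$. Pulling back by the odd map shows that it vanishes on $S(W)$, where $G$ acts by $\pm1$. Apply fact 2 to $V=W\otimes\sigma$ and set $\sigma=-1$. We find that $\sum_i[\Lambda^iW]$ divides $2^n$ in $R$. By (11), this divisor equals, up to a unit,

$$2^h\prod_{i<l,\ l>k}(t_i+t_l)\ \prod_{i=1}^{k/2}(t_{2i-1}^2+t_{2i}^2).$$

The product of $t_i+t_l$ over all $i<l\le r$ is symmetric, so in $R$ it equals $2^{\binom r2}$. Every factor above is invertible in $R\otimes\mathbb Q$, because the $s_i$ are nilpotent. With $e=n-h-\binom r2$, we obtain

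$$2^{e}\,\frac{\prod_{i<l\le k}(t_i+t_l)}{\prod_{i=1}^{k/2}(t_{2i-1}^2+t_{2i}^2)}\ \in\ R. \tag{13}$$

#### 3.2.3. The power of two in the denominator

Put $\Delta=\prod_{i<l\le k}(s_i-s_l)=\prod_{i<l\le k}(t_i-t_l)$, and define

$$\partial F=\Delta^{-1}\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,\pi F,$$

where $S_k$ permutes the first $k$ variables. This operator preserves integer polynomials and is linear over $S_k$-invariant ones. It therefore acts on $R$. Since it is homogeneous, it can be computed on power series in $s$ before reduction modulo $J$.

Schur's identity [16, Sec. III.8] states that the Pfaffian of the $k\times k$ matrix $\bigl((v_i-v_l)/(v_i+v_l)\bigr)$ is the product of its entries above the diagonal. Hence

$$\partial\prod_{i=1}^{k/2}\frac{t_{2i-1}^2}{t_{2i-1}^2+t_{2i}^2}
=\frac{(k/2)!}{\Delta}\operatorname{Pf}\left(\frac{t_i^2-t_l^2}{t_i^2+t_l^2}\right)
=(k/2)!\prod_{i<l\le k}\frac{t_i+t_l}{t_i^2+t_l^2}.$$

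Multiply (13) by $\prod_it_{2i-1}^2$ and apply $\partial$. The result is

$$2^e\,(k/2)!\;\Theta\in R,\qquad \Theta(s)=\prod_{i<l\le k}\frac{(t_i+t_l)^2}{t_i^2+t_l^2}. \tag{14}$$

Let $\Theta_*$ be the homogeneous part of degree $k(k-1)$ of the power series $\Theta(s)$. The ring $R$ is graded, so (14) also holds with $\Theta_*$ in place of $\Theta$. Now

$$\Theta(\sqrt2\,s)=\prod_{i<l\le k}\frac{(\sqrt2+s_i+s_l)^2}{1+\sqrt2(s_i+s_l)+s_i^2+s_l^2}$$

has coefficients in $\mathbb Z[\sqrt2]$. Modulo $\sqrt2$, its part of degree $k(k-1)$ is $\Delta^2$. That part equals $2^{\binom k2}\Theta_*$ and has rational coefficients. Consequently

$$2^{\binom k2}\Theta_*=\Delta^2+2F_0\qquad\text{for some }F_0\in\mathbb Z[s]. \tag{15}$$

It remains to show that $\Delta^2$ is not divisible by 2 in $R$. Let $\lambda(F)$ be the coefficient of $\prod_{i=1}^rs_i^{r-i}$ in $\sum_{\pi\in S_r}\operatorname{sgn}(\pi)\,\pi F$. For $F\in J$, this sum has only terms of degree greater than $\binom r2$. So $\lambda$ is an integer-valued linear functional on $R$. Since $r\ge2k-1$, we may form the monomial

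$$\mu=\prod_{i\le k}s_i^{\,r-k+1-i}\prod_{l>k}s_l^{\,r-l}.$$

Only permutations in $S_k$ contribute to $\lambda(\Delta^2\mu)$, and their alternating sum is

$$\Delta^3\,(s_1\cdots s_k)^{r-2k+1}\prod_{l>k}s_l^{\,r-l}.$$

Thus $a=\lambda(\Delta^2\mu)$ is the coefficient of $\prod_{i\le k}s_i^{2k-1-i}$ in $\Delta^3$.

Both $\Delta^3$ and $\Delta$ are alternating, so the coefficient of $(s_1\cdots s_k)^{2k-2}$ in $\Delta^4$ is $\pm k!\,a$. This coefficient is the constant term of $\prod_{i\ne l}(1-s_i/s_l)^2$, with $i,l\le k$. By Dyson's identity [17], it equals $(2k)!/2^k$. Therefore

$$a=\pm\,1\cdot3\cdot5\cdots(2k-1),$$

which is odd.

Substitute (15) into the homogeneous form of (14), multiply by $\mu$ and apply $\lambda$. We find that $2^{e-\binom k2}(k/2)!$ times an odd number is an integer. The exponent of 2 in $(k/2)!$ is at most $k/2-1$, so $2e\ge k^2-2k+2$. Finally, since $2h\ge r-k-1$,

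$$m\ge2n-1=2h+r(r-1)+2e-1\ge r^2+k^2-3k.$$

This proves Theorem 7. ∎

## 4. IDENTIFICATION OF THE MIXING MATRIX ALONE

### 4.1. General Result

A separator need not report the source cumulants. For centroid sets, linearity limits what can be saved by omitting them. Put $m_0=r^2$ for real mixtures. For complex mixtures with $r\ge3$, put $m_0=r^2+k(k-3)$ as in Theorem 7.

**Corollary 8.** *Consider centroid sets $L$ of size $m$ for the tensor (2), at an even order $\beta\ge4$.*

*(a) If $m<m_0$, then almost every $L$ takes the same value on two mixtures that have different frames and strictly positive source cumulants.*

*(b) Suppose that, among all mixtures with $\kappa\ne0$, the value of $L$ determines the set of directions $\{P_i:\kappa_i\neq0\}$. Then $m\ge m_0-1$.*

*(c) In the real case, suppose only that $L$ determines the frame among mixtures whose source cumulants are all non-zero. Then $m\ge r^2-(r+1)^2/4$.*

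*Proof.* (a) Let $\Sigma$ be the set of differences of two tensors with different frames and positive cumulants. Let $\mathcal U$ be the semialgebraic set of those $L$ that vanish somewhere on $\Sigma$.

By Theorem 4 or 7, every $L$ vanishes at a non-zero difference $v$ of two tensors in $X([0,\infty)^r)$. Choose $v_n\in\Sigma$ tending to $v$. The maps

$$L-\frac{\langle v_n,\cdot\rangle}{\|v_n\|^2}\,L(v_n),$$

formed with the real inner product, belong to $\mathcal U$ and tend to $L$. So $\mathcal U$ is dense. A dense semialgebraic set has a null complement.

(b) All non-zero elements of $\mathcal N=X\cap\ker L$ have the same set of directions. Hence $\mathcal N$ is a linear subspace of the span of the corresponding $P_i^{\otimes p}$, and none of its non-zero elements has a zero coordinate. This forces $\dim\mathcal N\le1$.

Append one centroid to obtain $L^+$ with $X\cap\ker L^+=\{0\}$. If $L^+C=L^+C'$, then either one of the two tensors is zero or they have the same directions. In both cases $C-C'\in X$, so $C=C'$. Thus $L^+$ is lossless, and $m+1\ge m_0$.

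(c) Take two elements of $\mathcal N$ whose directions span the same $d$-dimensional subspace. Add to both the same tensor with non-zero cumulants on a frame of the orthogonal complement. The hypothesis then shows that their directions agree.

The elements of $\mathcal N$ with $d$ directions therefore form a semialgebraic set of dimension at most $d(r-d)+d\le(r+1)^2/4$. By Lemma 2, appending $\lfloor(r+1)^2/4\rfloor$ centroids achieves $X\cap\ker L^+=\{0\}$. As in (b), $L^+$ is lossless on the class of vectors with non-zero entries. Apply Theorem 4(a). ∎

### 4.2. Actual Sources and Combined Orders

The tensors in our test families can be taken to come from actual sources. Each family can be scaled to have arbitrarily small cumulants. Moreover, any sufficiently small values of finitely many cumulants of order at least three are attained by a zero-mean, unit-variance source.

To see this, multiply the standard Gaussian density by $1+\psi$, where $\psi$ is a real polynomial on the unit ball and zero outside it. The Gram matrix of the monomials on the ball is invertible. Any small change of the moments up to a given order is therefore produced by a small $\psi$, for which the density stays positive.In particular, the cumulants of all other orders, from three up to any fixed limit, can be set to zero. Combining finitely many orders, as suggested in [1], thus does not evade the bounds if the method is to work for these sources.

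### 4.3. Particular Cases

**Two real sources.** The fourth-order weighted estimator of [1] uses the five real numbers in $(\gamma,\xi_2,\xi_4)$. Theorem 4 gives a minimum of four for lossless statistics near equal kurtoses.

**One tied pair.** For $k=2$, Proposition 5 shows that allowing a single coincidence among the cumulants of $r$ real sources already costs at least $r-2$ additional components.

**Compressive separation.** The model of [5] consists of real mixtures with kurtoses bounded below by a positive constant. The restricted isometry property required there implies losslessness. By Theorem 4, it is impossible with fewer than $r^2$ measurements, however they are designed.

**Larger arrays.** The table evaluates Theorems 4 and 7 for $\mathcal K=\mathbb R^r$.

| $r$ | Real: parameters | Real: minimum size | Complex: parameters | Complex: minimum size |
|---|---|---|---|---|
| 7 | 28 | 49 to 56 | 49 | 53 to 98 |
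| 15 | 120 | 225 to 240 | 225 | 265 to 450 |
| 31 | 496 | 961 to 992 | 961 | 1169 to 1922 |
| 63 | 2016 | 3969 to 4032 | 3969 | 4897 to 7938 |

## 5. CONCLUSIONS

The inexpensive treatment of equal kurtoses in the two-source theory does not extend to large arrays. In real mixtures, admitting nearly equal cumulants raises the minimum size of a lossless statistic from $r(r+1)/2$ to $r^2$. Neither a higher even order nor a continuous nonlinear compression avoids this cost, and generic centroids are within $r$ of optimal for arbitrary sources. The full fourth-order statistics of complex mixtures show the same asymptotic doubling.

Several points remain open. For the alternating complex pattern, we have located the leading constant only between $5/4$ and $2$, and Theorem 7 uses sources with zero cumulants. For real centroid sets that identify only the frame, with all cumulants non-zero, we have not excluded exceptional weights with a leading constant between $3/4$ and $1$. Finally, the upper bounds establish identifiability and do not provide a closed-form inverse.
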